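# When is Warm-Up Needed to Learn a Convolutional Filter?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether gradient descent must increase its step size to learn a ReLU convolutional filter, and whether two stages suffice. We exhibit an input with $k$ Gaussian patches of size $p$ on which the final error depends on the schedule, asymptotically, through one number, the *alignment time*. Exact recovery has a sharp threshold at alignment time $\Lambda_*\sim\frac{k}{2\pi}\ln\ln p$. For stable step sizes, the best geometric warm-up therefore needs $(1+o(1))\Lambda_*$ iterations, and the best non-increasing schedule needs $e^{(1+o(1))\Lambda_*}$. Two-stage and linear warm-up only halve the exponent. The same quantity governs a filter of size two on white noise, where warm-up moves the success probability from about one half to nearly one for some teachers and to nearly zero for others.

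## 1 Introduction

Neural networks are often trained with a learning rate that starts small and then grows, either in one jump (He et al., 2016) or linearly (Goyal et al., 2017). Du, Lee and Tian (2018) offered an early theoretical explanation. They studied the model

$$f(w,Z)=\frac1k\sum_{i=1}^k\sigma(w^\top Z_i),\qquad \ell(w)=\frac12\,\mathbb E\big(f(w,Z)-f(w_*,Z)\big)^2,$$

with patches $Z_i\in\mathbb R^p$, activation $\sigma(x)=\max(x,0)$ and teacher $w_*$. Training follows $w_{t+1}=w_t-\eta_tg_t$, where $g_t$ is $\nabla\ell(w_t)$ or an estimate of it. Their guarantee permits larger steps as $w_t$ approaches $w_*$, and they read this as support for the two-stage schedule.

That argument compares two upper bounds. It leaves open whether increasing the step size is ever *necessary* in this model and, if so, whether one increase is enough. We answer both questions using the following quantity. Put

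$$S_t=\|w_0\|+\sum_{s<t}\eta_s,\qquad t_1=\min\{t:S_t>1\},\qquad \Lambda=\sum_{t<t_1}\frac{\eta_t}{S_{t+1}}.$$

We call $\Lambda$ the **alignment time**. In $N$ steps, a non-increasing schedule collects at most $1+\ln N$ of it, while a doubling schedule can collect $N/2$.

Our contributions are the following.

- **An error law for stable schedules.** For an explicit input with Gaussian patches, we compute the limiting error as a function of $\Lambda/k$ and locate the threshold for exact recovery (Theorems 3.1 and 3.2).
- **Two stages are not enough.** On this input we find the optimal iteration count for non-increasing, $m$-stage, polynomial and unrestricted schedules. Only the last is polynomial (Corollary 3.1).
- **Warm-up selects the solution.** For a filter of size two and stride one on white noise, a long warm-up can nearly guarantee recovery or nearly guarantee failure, depending on the sign of one teacher weight (Theorem 4.1).

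### 1.1 Related Works

Du et al. (2018) prove fast convergence when the patches are close to one another. Our patches are far apart, so the results do not conflict. Brutzkus and Globerson (2017) show that gradient descent can get stuck with constant probability for a filter of size two and stride one. The Convotron algorithm of Goel et al. (2018) replaces the gradient by another update and learns both of our examples in polynomial time. Our lower bounds thus concern gradient descent, not the learning problem.

The usual explanation of warm-up is that small early steps protect against high curvature (Kalra and Barkeshli, 2024). The closest separations we know are those of Liu et al. (2025) and Alimisis et al. (2025), who assume that curvature is bounded in terms of the loss. They prove lower bounds for non-increasing and constant steps, respectively, and the resulting speedups are polynomial in the initial loss, the smoothness constants and the inverse accuracy. Our separation is exponential, holds on one objective for all the schedules considered, and occurs with bounded initial loss at constant accuracy. It also separates warm-up schedules from each other. In different settings, growing steps accelerate separable logistic regression (Kale et al., 2026), and decay can exponentially accelerate noisy gradient descent (Ozgul et al., 2026).

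Two earlier ideas underlie our mechanism. First, weights near the origin rotate according to a simpler objective before they grow (Maennel et al., 2018; Stöger and Soltanolkotabi, 2021). In those models the gradient vanishes at the origin, so a constant step already gives geometric growth. Here it does not vanish, and the schedule has to supply that growth. Second, the angular size of an update is a natural measure of progress. Li and Arora (2020) relate exponential schedules to weight decay in scale-invariant networks, and Kosson et al. (2024) study warm-up empirically through angular updates.

### 1.2 Organization

Section 2 treats one neuron. Section 3 contains the main results, Section 4 treats overlapping patches, and Section 5 concludes. The proofs are in Appendix A.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. The product $\odot$ and powers of vectors are entrywise. Positive constants $c,C$ may change between lines and are absolute unless stated otherwise. We write $w_t=r_tu_t$ with $r_t=\|w_t\|$, and $\theta_t$ for the angle between $u_t$ and $w_*$. From Section 3 on, $u_0$ is uniform on the sphere.

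## 2 Warm Up: The One-Neuron Model

Let $k=1$ and $A_{w,w'}=\mathbb E[ZZ^\top\mathbb I\{w^\top Z\ge0,\ w'^\top Z\ge0\}]$. Following Du et al., let $\gamma(\phi)$ and $L(\phi)$ be the smallest and largest eigenvalues of $A_{w,w_*}$ over all $w$ at angle $\phi$ from $w_*$. Assume that $\lambda_{\max}(A_{w,-w_*})\le\beta\phi$ for such $w$ when $\phi\le\pi/2$. Put $\phi_t=\arcsin(\|w_t-w_*\|/\|w_*\|)$.

Their Theorem 2.2 contracts the squared error by $1-\eta_t\gamma(\phi_t)/2$ provided that

$$\eta_t\le\min_{\phi\le\phi_t}\frac{\gamma(\phi)}{2(L(\phi)+4\beta)^2}.$$

The growth of this bound along the trajectory is their reason for two stages. However, the restriction can be removed.

**Proposition 2.1.** *If $\|w_0-w_*\|<\|w_*\|$, gradient descent with the constant step $\eta=1/(L(0)+2\beta)$ satisfies*

$$\|w_{t+1}-w_*\|^2\le(1-\eta\gamma(\phi_t))\|w_t-w_*\|^2 .$$

This step exceeds every step permitted above, so its guarantee is stronger at every distance from the teacher. The proof uses a standard inequality for monotone activations (see Frei et al., 2020). To find a real need for warm-up, we turn to many patches.

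## 3 Main Results for Learning with Warm-Up

**Assumption 3.1.** We have $\|w_*\|=1$, and every patch has marginal law $N(0,2\pi I_p)$.

The factor $2\pi$ is a normalization that gives $\mathbb Ef(w,Z)=\|w\|$.

**Definition 3.1.** A run is *admissible* if $0<\|w_0\|\le1$, $\ 0<\eta_t\le1.9$, $\ \sum_t\eta_t=\infty$, and

$$\|g_t-\nabla\ell(w_t)\|\le k^{-2}\|w_t-w_*\|\quad\text{for all }t. \tag{1}$$

The curvature of $\ell$ along the teacher's ray is $\mathbb Ef(w_*,Z)^2\ge1$, so steps above $2$ make $w_*$ linearly unstable. The value $1.9$ can be replaced by any constant below $2$.

Condition (1) covers exact gradients and large minibatches. Indeed, each coordinate of a one-sample gradient is a product of two sub-Gaussian variables, with norms $O(\|w_t-w_*\|)$ and $O(1)$. By Bernstein's inequality, fresh batches of size $Cpk^4\ln(pN/\delta)$ satisfy (1) for $N$ steps with probability $1-\delta$. This size is polynomial even when $N$ is exponential.

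For unit vectors $u,u'$, let $\Gamma(u,u')=\operatorname{Cov}(\nabla f(u,Z),f(u',Z))$. Homogeneity of ReLU gives

$$\nabla\ell(ru)=(r-1)u+r\,\Gamma(u,u)-\Gamma(u,w_*). \tag{2}$$

This identity supplies the intuition. When pooling makes $\Gamma$ small, $r_t$ is close to $S_t$ at first, and the term $r\Gamma(u,u)$ is negligible. The direction then climbs the correlation $\mathbb E[f(u,Z)f(w_*,Z)]$ with step size $\eta_t/S_{t+1}$, for total time $\Lambda$. Once $r_t$ is of order one, the term $r\Gamma(u,u)$ matters, and it can create traps that the correlation does not have.

### 3.1 What does a given schedule learn?

**Definition 3.2 (Shared amplitudes).** Let $k=\lceil p^{3/2}\rceil$. Draw $z\sim N(0,2\pi I_p)$ and independent uniform $\chi_1,\dots,\chi_k\in\{\pm1\}^p$, and set $Z_i=\chi_i\odot z$. The teacher is any $w_*\in\{\pm p^{-1/2}\}^p$.

Each channel of an image thus has one amplitude and an independent sign at every location. The input distribution does not depend on the teacher. For the rest of this section we use this model with $p$ sufficiently large. Define

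$$\Theta'(\tau)=-(\pi-\Theta)\sin\Theta,\qquad\Theta(0)=\frac\pi2,\qquad\Psi(\tau)=\Phi(-\cot\Theta(\tau)).$$

The function $\Psi$ decreases from $1/2$ to $0$.

**Theorem 3.1.** *With probability at least $1-\exp(-p^{1/20})$ over $u_0$, every admissible run satisfies*

$$\|w_t-w_*\|^2\ge\Psi(\Lambda/k)-Cp^{-1/5}\quad\text{for all }t,$$

$$\|w_t-w_*\|^2=4\Psi(\Lambda/k)+O(p^{-1/10})\quad\text{whenever }S_t\ge Cp\ln p.$$

A fraction of about $\Psi(\Lambda/k)$ of the weights has the wrong sign at time $t_1$, and further training does not repair them. If $\Lambda=o(k)$, the learned filter is asymptotically orthogonal to the teacher. The event in the theorem depends only on $u_0$, so the radius and step sizes may be chosen adaptively, even with knowledge of $w_*$.

For exact recovery, define

$$\Lambda_*=k\int_{\operatorname{arccot}\sqrt{2\ln p}}^{\pi/2}\frac{d\theta}{(\pi-\theta)\sin\theta}=\frac{k}{2\pi}\ln\ln p+O(k).$$

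**Theorem 3.2.** *Fix $\delta>0$. With probability $1-o(1)$ over $u_0$, the following holds for every admissible run.*

1. *If $\Lambda\le\Lambda_*-\delta k$, then $\|w_t-w_*\|\ge p^{-1/2}$ for all $t$.*
2. *If $\Lambda\ge\Lambda_*+\delta k$ and $0<\epsilon<1$, then $\|w_t-w_*\|\le\epsilon$ whenever $S_t\ge Cp\ln(p/\epsilon)$.*

### 3.2 The Power of Geometric Warm-Up

Define the *complexity* of a class of schedules as the least $N$ for which some schedule in the class, with some initial radius, makes gradient descent achieve $\|w_N-w_*\|\le1/p$ with probability at least $1/2$. As before, steps are at most $1.9$ and the radius is at most $1$.

**Corollary 3.1.** *For fixed integers $m,d\ge1$, the complexities are as follows.*

| Schedules | Complexity |
|---|---|
| Non-increasing | $\exp\big((1+o(1))\Lambda_*\big)$ |
| $m$ consecutive stages, each non-increasing | $\exp\big((1+o(1))\Lambda_*/m\big)$ |
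| $\eta_t/(t+1)^d$ non-increasing | $\exp\big((1+o(1))\Lambda_*/(d+1)\big)$ |
| Unrestricted | $(1+o(1))\Lambda_*$ |

*The last row is attained by a geometric warm-up followed by the constant step $1$.*

The two-stage strategy is the case $m=2$. Linear warm-up followed by any decay falls under $d=1$. Both need exponentially many iterations.

The gap persists at constant accuracy and under restarts. An $m$-stage run of at most $e^{k/m-3}$ steps has $\Lambda\le k$. By Theorem 3.1, it reaches squared error $\Psi(1)/2$ with probability at most $\exp(-p^{1/20})$.

Since $\Lambda\le\ln(3/\|w_0\|)$, recovery also requires an exponentially small initial radius. Neither small initialization nor warm-up gives polynomial time without the other.

## 4 An Example with Overlapping Patches

Now take an image of independent $N(0,2\pi)$ pixels $z_1,\dots,z_{k+1}$, the patches $Z_i=(z_i,z_{i+1})$, and the teacher $w_*=(\cos\omega,\sin\omega)$.

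**Theorem 4.1.** *For every $\delta\in(0,1/2)$ there is $\omega_0>0$ with the following property. For each $0<|\omega|<\omega_0$ there are $a_1,a_2,k_0>0$ such that, for $k\ge k_0$, admissible runs behave as follows.*

1. *If $\Lambda\le a_1k$, success and failure each have probability at least $1/2-\delta$.*
2. *If $\Lambda\ge a_2k$ and $\omega>0$, success has probability at least $1-\delta$.*
3. *If $\Lambda\ge a_2k$ and $\omega<0$, failure has probability at least $1-\delta$.*

*Success means that $\|w_t-w_*\|\le\epsilon$ whenever $0<\epsilon<1$ and $S_t\ge a_2k\ln(2/\epsilon)$. Failure means that $\|w_t-w_*\|\ge1/2$ for all $t$.*

For these teachers with $\omega>0$, a doubling warm-up therefore succeeds with probability $1-\delta$ in $O(k\ln(2/\epsilon))$ iterations. A non-increasing schedule needs $e^{\Omega(k)}$ iterations to exceed probability $1/2+\delta$. For $\omega<0$, the maximizer of the correlation lies in the wrong basin, and the same warm-up is harmful.

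## 5 Conclusions and Future Works

Increasing the learning rate can be necessary for learning a convolutional filter in polynomial time, and no fixed number of stages suffices in general. The cause is the time spent aligning near the origin.

Our results are asymptotic and concern two specific inputs. They do not cover unstable steps, initial radii above $\|w_*\|$, momentum or small batches. It would be useful to characterize the inputs for which ascent on the correlation leads into the teacher's basin. Another question is whether alignment time plays a similar role in deeper networks.

## A Proofs and Additional Lemmas

We write $v=w_*$. Within one step we drop the index $t$ and mark the next iterate by $+$.

### A.1 Proof of the Proposition in Section 2

Let $\Delta=\sigma(w^\top Z)-\sigma(v^\top Z)$ and $I=\mathbb I\{w^\top Z\ge0\}$, so that $g=\mathbb E[\Delta ZI]$. Since $\sigma$ is monotone and 1-Lipschitz, $\Delta^2\le\Delta\,(w-v)^\top Z$. Also $A_{w,v}\preceq A_{v,v}$ and $\theta\le\phi_t<\pi/2$. Cauchy–Schwarz gives

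$$\|g\|^2\le\lambda_{\max}(\mathbb E[ZZ^\top I])\,\mathbb E[\Delta^2I]\le(L(0)+2\beta)\langle g,w-v\rangle .$$

Hence $\|w^+-v\|^2\le\|w-v\|^2-\eta\langle g,w-v\rangle$. The integrand of $\langle g,w-v\rangle$ is nonnegative, and it equals $((w-v)^\top Z)^2$ when both neurons are active. So this inner product is at least $\gamma(\theta)\|w-v\|^2$. Finally $\gamma(\theta)\ge\gamma(\phi_t)$, because rotating $w$ away from $v$ shrinks the joint activation region. ∎

### A.2 Two Lemmas on Admissible Runs

Define

$$G_t=g_t-(r_t-1)u_t,\qquad\hat r_t=r_t+\eta_t(1-r_t),\qquad\lambda_t=\eta_t/\hat r_t,\qquad P_t=I-u_tu_t^\top .$$

Then $w^+=\hat r(u-\lambda G)$. When $\hat r>0$ and $\lambda\|G\|\le1/2$, normalizing gives

$$u^+=u-\lambda PG+O(\lambda^2\|G\|^2)\,u+O(\lambda^2\|G\|)\,G, \tag{3}$$

where both $O(\cdot)$ terms are scalars.

**Lemma A.1.** *Suppose $\|G_s\|\le\nu$ for all $s<t$, where $\nu$ is below a small absolute constant. Then $0<r_t\le2$, $\ 0<\lambda_t\le C$, $\ \lambda_tr_t\le C\eta_t$, and $|r_t-1|\le e^{-cS_t}+C\nu$. Moreover:*

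1. *If $S_t<1/4$, then $r_t\le1/2$. Otherwise $r_t\ge c$ and $c\eta_t\le\lambda_t\le C\eta_t$.*
2. *If $t=t_1$, then $\sum_{s<t}\lambda_s=(1+O(\nu))\Lambda+O(1)$.*

*Proof.* Put $c_0=1/20$, so that $|1-\eta_s|\le1-c_0\eta_s$. We have $\hat r_s-1=(1-\eta_s)(r_s-1)$, and $|r_{s+1}-\hat r_s|\le\nu\eta_s$ whenever $\hat r_s>0$. We use induction, checking this positivity in the two cases below. Starting from $1-r_0\le e^{-c_0S_0}$, we find that both $|\hat r_s-1|$ and $|r_{s+1}-1|$ are at most $e^{-c_0S_{s+1}}+\nu/c_0$.

If $S_{s+1}\ge1/4$, this places $\hat r_s$ and $r_{s+1}$ in $[c,2]$. If $S_{s+1}<1/4$, then $r_i\le2S_i\le1/2$ for $i\le s$, and

$$|\hat r_s-S_{s+1}|\le\sum_{i\le s}\eta_i(r_i+\nu)\le S_{s+1}(2S_{s+1}+\nu).$$

Thus $\hat r_s\ge S_{s+1}/3$ and $r_{s+1}\le2S_{s+1}$. These bounds give all claims except the last. In both cases

$$\lambda_s=(1+O(\nu))\frac{\eta_s}{S_{s+1}}+O(\eta_s).$$

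Summing and using $S_{t_1}\le3$ completes the proof. ∎

**Lemma A.2.** *Under the hypothesis of Lemma A.1, let $t\ge t_1$, $a=|r_t-1|$ and $b=\|u_t-v\|$. Suppose that*

$$\|G\|\le\nu(a+b),\qquad\langle PG,u-v\rangle\ge\mu b^2-\nu ab,$$

*where $0<\mu\le1$ and $\nu^2/\mu$ is below a small absolute constant. Then $a_+^2+b_+^2\le(1-c\mu\eta_t)(a^2+b^2)$.*

*Proof.* We have $a_+\le(1-c_0\eta)a+\eta\nu(a+b)$. Convexity of the square gives the first bound below, and (3) gives the second:

$$a_+^2\le(1-c_0\eta)a^2+C\eta\nu^2(a+b)^2,$$

$$b_+^2\le(1-2\lambda\mu)b^2+2\lambda\nu ab+C\lambda^2\nu^2(a+b)^2 .$$

Add them, using $c\eta\le\lambda\le C\eta$ and $2\lambda\nu ab\le c_0\eta a^2/2+C\eta\nu^2b^2$. The terms containing $\nu^2$ are absorbed because $\nu^2/\mu$ is small. ∎

We also use the arc-cosine formula (Cho and Saul, 2009). If $U,U'$ are jointly Gaussian with mean zero, variance $2\pi$ and correlation $\rho$, then

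$$\mathbb E\,\sigma(U)\sigma(U')=\kappa(\rho):=\sqrt{1-\rho^2}+\Big(\frac\pi2+\arcsin\rho\Big)\rho,\qquad\kappa'(\rho)=\frac\pi2+\arcsin\rho .$$

### A.3 Proofs of the Theorems in Section 3

The input law is invariant under coordinate sign changes, so we may take $v=\mathbf 1/\sqrt p$. Set

$$x=\sqrt p\,u,\qquad m_i=\frac1p\sum_jx_j^i,\qquad\|y\|_\diamond=\sqrt p\,\|y\|_\infty\ge\|y\|,$$

$$B=p^{0.03},\qquad\xi=p^{-1/4},\qquad\zeta=p^{-1/5},\qquad\nu=CB^3/p .$$

**Lemma A.3.** *If $r\le2$ and $\|x\|_\infty\le B$, then $\|G\|_\diamond\le\nu$. If also $0<\lambda\le C$, then, with error measured in $\ell_\infty$,*

$$x^+=x+\frac\lambda k(\pi-\theta)(\mathbf 1-x\cos\theta)+\frac{\lambda r}p(m_4x-x^3)+O(\lambda p^{-7/4}). \tag{4}$$

*If in addition $\min_jx_j\ge1/2$, the two inequalities assumed in Lemma A.2 hold with $\mu=1/(10p)$.*

*Proof.* For a single patch and $\rho=u^\top u'$, differentiating the arc-cosine formula gives

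$$K(u,u'):=\operatorname{Cov}\big(z\,\mathbb I\{u^\top z>0\},\sigma(u'^\top z)\big)=(\sqrt{1-\rho^2}-1)u+\kappa'(\rho)u'.$$

Write $K=(\frac\pi2+\rho)u'-\frac{\rho^2}2u+R$, where

$$R(u,u')=\Big(\sqrt{1-\rho^2}-1+\frac{\rho^2}2\Big)u+(\arcsin\rho-\rho)u'.$$

Two distinct patches have the joint law of $(z,\chi\odot z)$. With $\bar R(u,u')=\mathbb E_\chi R(u,\chi\odot u')$, we obtain

$$\Gamma(u,u')=\frac1kK(u,u')+\Big(1-\frac1k\Big)\Big[u\odot u'^2-\frac12\|u\odot u'\|^2u+\bar R(u,u')\Big]. \tag{5}$$

*Size of the remainder.* Suppose $\|u'\|_\diamond\le B$. The Rademacher sum $\rho=\sum_j\chi_ju_ju'_j$ has variance at most $B^2/p$. By Khintchine's inequality, $\mathbb E|\rho|^i\le C(B^2/p)^{i/2}$ for $i\le5$. The coefficient of $u$ in $R$ is $O(\rho^4)$, and $\arcsin\rho-\rho=\rho^3/6+O(|\rho|^5)$ on $[-1,1]$. Moreover,

$$|\mathbb E\chi_j\rho^3|\le3|u_ju'_j|\,\mathbb E\rho^2\le3B^4/p^2 .$$

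It follows that $\|\bar R(u,u')\|_\diamond\le CB^5/p^2$.

Now $K(u,u)=(\pi-1)u$, $\ K(u,v)=(\sin\theta-1)u+(\pi-\theta)v$, and $u\odot v^2=u/p$. Equations (1), (2) and (5) give

$$G=O(B^2/p)\,u-\frac{\pi-\theta}k\,v+ru^3+e,\qquad\|e\|_\diamond\le CB^5/p^2 .$$

Hence $\|G\|_\diamond\le\nu$. Substituting into (3) gives (4), with error $O(\lambda B^7/p^2)=O(\lambda p^{-7/4})$.

*Variation of the remainder.* Let $y$ move at unit speed along a shortest arc from $v$ to $u$, and put $\rho=u^\top(\chi\odot y)$. Except at finitely many points, the derivative of $R(u,\chi\odot y)$ is

$$\Big(\frac1{\sqrt{1-\rho^2}}-1\Big)\dot\rho\,(\chi\odot y-\rho u)+(\arcsin\rho-\rho)\,\chi\odot\dot y .$$

Since $\|\chi\odot y-\rho u\|=\sqrt{1-\rho^2}$, its norm is at most $\rho^2|\dot\rho|+|\rho|^3$. Both $\rho$ and $\dot\rho$ are Rademacher sums of variance at most $B^2/p$. Therefore

$$\|\bar R(u,u)-\bar R(u,v)\|\le CB^3p^{-3/2}b .$$

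*The local inequalities.* Up to the error in (1), $G=(r-1)\Gamma(u,u)+\Gamma(u,u)-\Gamma(u,v)$. We have $\|K(u,u)-K(u,v)\|\le Cb$ and $\|u\odot(u^2-v^2)\|\le2B^2b/p$. Thus (5) yields $\|G\|\le\nu(a+b)$ and

$$\langle PG,u-v\rangle\ge(1-1/k)\langle Pu^3,u-v\rangle-CB^3p^{-3/2}b^2-\nu ab .$$

Here $m_2=1$ and $m_1=\cos\theta$. If all $x_j\ge1/2$, then

$$p\langle Pu^3,u-v\rangle=m_4m_1-m_3m_2=\frac1{2p^2}\sum_{i,j}x_ix_j(x_i+x_j)(x_i-x_j)^2\ge\frac{\sin^2\theta}4\ge\frac{b^2}8 .$$

Since $B^3p^{-3/2}=o(1/p)$, the claim follows. ∎

Let $\mathcal E$ be the event that $\|x_0\|_\infty\le B/2$, that $|\theta_0-\pi/2|\le\xi$, and that the empirical distribution function of the entries of $x_0$ is uniformly within $\xi$ of $\Phi$. Represent $u_0$ as a normalized Gaussian vector. Gaussian concentration and the Dvoretzky–Kiefer–Wolfowitz inequality give

$$\mathbb P(\mathcal E^c)\le2pe^{-cB^2}+Ce^{-c\sqrt p}\le\exp(-p^{1/20}).$$

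We work on $\mathcal E$, and put

$$\tau=\Lambda/k,\qquad Y(s)=\cos\Theta(s)\,\mathbf 1+\sin\Theta(s)\,x_0 .$$

The density of $N(\cos\Theta,\sin^2\Theta)$ is at most $1$ on $[-1/2,1/2]$. This is immediate if $\sin\Theta\ge1/2$. Otherwise the mean is at distance at least $0.36$ from the interval, so the density there is at most $(0.36\sqrt{2\pi e})^{-1}$. Consequently,

$$\Big|\frac1p\#\{j:Y_j(s)\le y\}-\Psi(s)\Big|\le|y|+\xi\qquad(s\ge0,\ |y|\le1/2). \tag{6}$$

**Lemma A.4 (Alignment).** *For each $t\le t_1$ there is $s\in[0,\tau]$ with $\|x_t-Y(s)\|_\infty\le\zeta$. For $t=t_1$ we may take $s=\tau$.*

*Proof.* We argue by induction, maintaining $\|x_t\|_\infty\le B$ so that Lemmas A.1 and A.3 apply. Put $\alpha_t=\lambda_t/k=O(1/k)$ and $\tau_t=\sum_{s<t}\alpha_s$. Since $\lambda r\le C\eta$, equation (4) becomes

$$x^+=x+\alpha(\pi-\theta)(\mathbf 1-x\cos\theta)+O(\xi(\alpha+\eta)). \tag{7}$$

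Up to $O(\alpha^2)$, the main term rotates $u$ toward $v$ by the angle $\alpha(\pi-\theta)\sin\theta$. Hence

$$\theta^+=\theta-\alpha(\pi-\theta)\sin\theta+O(\xi(\alpha+\eta)).$$

The error $e_t=|\theta_t-\Theta(\tau_t)|$ therefore satisfies

$$e_{t+1}\le(1+C\alpha_t)e_t+C\xi(\alpha_t+\eta_t).$$

The derivative of $(\pi-\theta)\sin\theta$ is at least $1$ on $[0,1/2]$. So when both angles lie in this interval, $1+C\alpha_t$ can be replaced by $1-\alpha_t$. Let $\bar\tau$ be the absolute constant with $\Theta(\bar\tau)=1/4$. Use the first recursion while $\tau_t\le\bar\tau$ and the second afterwards. As $e_0\le\xi$ and $\sum_{t<t_1}\eta_t\le3$, we get $e_t\le C\xi$ throughout.

The curve $Y$ solves $Y'=(\pi-\Theta)(\mathbf 1-Y\cos\Theta)$ with $Y(0)=x_0$, and $\|Y''\|_\infty\le CB$. By (7), $E_t=\|x_t-Y(\tau_t)\|_\infty$ satisfies

$$E_{t+1}\le\big[1-\alpha_t(\pi-\Theta(\tau_t))\cos\Theta(\tau_t)\big]E_t+CB\xi(\alpha_t+\eta_t).$$

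The bracket is always at most $1$, and is at most $1-\alpha_t$ after $\bar\tau$. Thus $E_t\le CB\xi=o(\zeta)$. In particular $\|x_t\|_\infty\le B/2+2\le B$, which closes the induction.

Finally, Lemma A.1 gives $\tau_{t_1}=(1+O(\nu))\tau+O(1/k)$. Since $\Theta'\le-\Theta$, we have $\|Y'(s)\|_\infty\le CBe^{-s}$. So $Y$ varies by $O(B\nu)=o(\zeta)$ between $\tau$ and $\tau_{t_1}$. Take $s=\min(\tau_t,\tau)$ for $t<t_1$, and $s=\tau$ for $t=t_1$. ∎

**Lemma A.5 (Freezing).** *For all $t\ge t_1$ we have $\|x_t\|_\infty\le B$. Every coordinate with $|Y_j(\tau)|\ge2\zeta$ keeps the sign of $Y_j(\tau)$, and satisfies $|x_{t,j}|\ge1-\zeta$ once $S_t\ge Cp\ln p$.*

*Proof.* As long as the first bound holds, (4) and Lemma A.1 give

$$x_j^+=x_j+h(m_4x_j-x_j^3+e_j),\qquad\frac{c\eta}p\le h=\frac{\lambda r}p\le\frac{C\eta}p,\qquad|e_j|\le\frac{CB}{\sqrt p}\le\frac\zeta4 .$$

Here $m_4\ge1$, and the odd map $y\mapsto y+h(m_4y-y^3)$ is increasing on $[-B,B]$. Thus, for either sign and any $y\in[\zeta,1-\zeta]$,

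$$\pm x_j\ge y\quad\Longrightarrow\quad\pm x_j^+\ge y+\tfrac12hy(1-y). \tag{8}$$

By (6) and Lemma A.4, at least $p/2$ coordinates have $|x_j|\ge1/8$ at time $t_1$. By (8), they keep this property. Since $m_2=1$, at most $p/4$ coordinates have $|x_j|>2$. So at least $p/4$ have $1/8\le|x_j|\le2$, which gives $m_4\le4+(1-2^{-8})B^2$. Hence $m_4B-B^3+\zeta/4<0$, and monotonicity yields $\|x^+\|_\infty\le B$.

The first bound therefore holds forever, and (8) preserves the stated signs. It also carries $y$ from $\zeta$ to $1-\zeta$ once $\sum h\ge C\ln(1/\zeta)$. ∎

**Proof of Theorem 3.1.** By Lemmas A.4 and A.5, equation (6) and the monotonicity of $\Psi$, a fraction at least $\Psi(\tau)-C\zeta$ of the coordinates of $w_t$ is negative at every time. Each contributes at least $1/p$ to $\|w_t-v\|^2$. This proves the first claim.

Now let $S_t\ge Cp\ln p$ and $\bar v=\operatorname{sign}(Y(\tau))/\sqrt p$, with ties broken arbitrarily. All but $C\zeta p$ coordinates have the sign of $\bar v_j$ and satisfy $|x_j|\ge1-\zeta$. The remaining coordinates carry at most $C\zeta$ of $\|u_t\|^2$, so by Cauchy–Schwarz they contribute $O(\zeta)$ to $u_t^\top\bar v$. Hence $u_t^\top\bar v\ge1-C\zeta$. Since $|r_t-1|\le C\nu$, we get $\|w_t-\bar v\|\le C\sqrt\zeta$. Finally, (6) gives $\|\bar v-v\|^2=4\Psi(\tau)+O(\zeta)$. ∎

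**Proof of Theorem 3.2.** Put $\tau_*=\Lambda_*/k$, so that $\cot\Theta(\tau_*)=\sqrt{2\ln p}$. Let $M=\max_j(-x_{0,j})$. Then $M/\sqrt{2\ln p}\to1$ in probability, and

$$\min_jY_j(s)=\cos\Theta(s)-M\sin\Theta(s)$$

is increasing in $s$ when $M>0$. Since $(\cot\Theta)'=(\pi-\Theta)/\sin\Theta\ge\cot\Theta$, we have

$$\cot\Theta(\tau_*-\delta)\le e^{-\delta}\sqrt{2\ln p},\qquad\cot\Theta(\tau_*+\delta)\ge e^{\delta}\sqrt{2\ln p}.$$

Also $\cos\Theta(\tau_*\pm\delta)\to1$. So there is $c_\delta>0$ such that, with probability $1-o(1)$, the minimum is below $-c_\delta$ for all $s\le\tau_*-\delta$ and above $c_\delta$ for all $s\ge\tau_*+\delta$.

If $\tau\le\tau_*-\delta$, Lemmas A.4 and A.5 keep one coordinate negative at all times. If $\tau\ge\tau_*+\delta$, they give $\min_jx_{t,j}\ge1/2$ whenever $S_t\ge Cp\ln p$. From then on Lemmas A.2 and A.3 apply, because $\nu^2p\to0$, and each step contracts $a^2+b^2$ by $1-c\eta_t/p$. The result follows from $\|w_t-v\|\le a+b$. ∎

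**Proof of Corollary 3.1.** *Lower bounds.* Extend a run of $N$ steps by steps of size $1$. This adds at most $1$ to $\Lambda$. By Theorem 3.2, we need $\Lambda\ge\Lambda_*-k=(1-o(1))\Lambda_*$.

- Every term of $\Lambda$ is at most $1$, so $\Lambda\le N+1$.
- The $i$-th step of a non-increasing stage has $\eta_t/S_{t+1}\le1/i$. So $m$ stages give $\Lambda\le1+m(1+\ln N)$.
- If $\eta_t/(t+1)^d$ is non-increasing, then $S_{t+1}\ge\eta_t(t+1)/(d+1)$. So $\Lambda\le1+(d+1)(1+\ln N)$.

*Upper bounds.* It suffices to arrange $\Lambda\ge\Lambda_*+k$ and $S_N\ge Cp\ln p$. In each case below, take the least $n$ for which the stated bound on $\Lambda$ is large enough.

- For unrestricted schedules, take $r_0=p^{-n}$ and $\eta_t=(p-1)p^{t-n}$ for $t<n$, followed by $\eta_t=1$. Then $\Lambda\ge n(1-1/p)$ and $N=n+O(p\ln p)$, where $p\ln p=o(k)$.
- For $m$ stages, take $r_0=n^{-m}$ and make $n$ steps of size $n^{i-1-m}$ in stage $i$. Each stage starts with $S_t$ at most twice its step size, so $\Lambda\ge m\sum_{l=1}^{n-2}(l+2)^{-1}\ge m(\ln n-2)$. Prolong the last stage to $O(np\ln p)$ steps.
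- For degree $d$, take $r_0=n^{-d-1}$ and $\eta_t=\min(t+1,n)^d/n^{d+1}$. For $t\le n/2$ we have $S_t\le1$ and $\eta_t/S_{t+1}=(d+1)/(t+1)+O_d((t+1)^{-2})$. So $\Lambda\ge(d+1)\ln n-O_d(1)$, and $O(np\ln p)$ steps suffice. ∎

### A.4 Proof of the Theorem in Section 4

**The recursion.** Write $u=(\cos\varphi,\sin\varphi)$ and $u^\perp=(-\sin\varphi,\cos\varphi)$, and let $u'$ have angle $\varphi'$. Only equal or adjacent patches are dependent. Each covariance $\operatorname{Cov}(Z_i\mathbb I\{u^\top Z_i>0\},\sigma(u'^\top Z_j))$ is bounded and Lipschitz in $u'$. So $\Gamma$ has size $O(1/k)$ and is $O(1/k)$-Lipschitz in $u'$. Thus Lemma A.1 applies with $\nu=C/k$, and $\|G\|\le\nu(a+b)$.

Counting $k$ equal pairs and $k-1$ adjacent pairs in each order gives $k\langle\Gamma(u,u'),u^\perp\rangle=D(\varphi,\varphi')+O(1/k)$, where

$$D(\varphi,\varphi')=\partial_\varphi\big[\kappa(\cos(\varphi-\varphi'))+\kappa(\cos\varphi\sin\varphi')+\kappa(\sin\varphi\cos\varphi')\big].$$

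The error term is also $O(1/k)$-Lipschitz in $\varphi'$. Define

$$F_\omega(\varphi)=D(\varphi,\omega),\qquad T(\varphi)=D(\varphi,\varphi)=\cos2\varphi\;\kappa'(\tfrac12\sin2\varphi),\qquad H_\omega=F_\omega-T .$$

By (1)–(3),

$$\varphi^+=\varphi+\frac\lambda k\big[F_\omega(\varphi)-rT(\varphi)+O(1/k)\big]. \tag{9}$$

The function $D$ is continuous, and it is $C^1$ near $(0,0)$ and $(\pi/4,0)$. For the first point, note that its first term is $-(\pi-|s|)\sin s$ with $s=\varphi-\varphi'$.

**Signs at $\omega=0$.** We have $F_0=\cos\varphi\,\kappa'(\sin\varphi)-\sin\varphi\,\kappa'(\cos\varphi)$. Both $F_0$ and $H_0$ change sign under $\varphi\mapsto\pi/2-\varphi$, so it suffices to study $(-3\pi/4,\pi/4)$.

- For $\varphi=\pi/4-s$ with $0<s\le\pi/4$,
$$F_0=\sqrt2\big(\tfrac{3\pi}4\sin s-s\cos s\big)>0,\qquad H_0=-\sin s\,\big(Q(s)-Q(\pi/4)\big),$$
where $Q(s)=2\cos s\,\kappa'(\frac12\cos2s)+\sqrt2\,s\cot s$ has negative derivative. Thus $H_0<0$ on $(0,\pi/4)$, $\ H_0'(0)<0<H_0'(\pi/4)$, and $F_0'(\pi/4)<0$.
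- For $\varphi=-s$ with $0<s\le\pi/2$,
$$F_0=(\tfrac\pi2-s)\cos s+(\pi-s)\sin s>\tfrac\pi2\cos s\ge\max(T,0).$$
- For $\varphi=s-\pi$ with $\pi/4<s\le\pi/2$,
$$F_0=s\sin s-(\tfrac\pi2-s)\cos s>0\ge T .$$

So $F_0>0$ on $(-3\pi/4,\pi/4)$, and $H_0>0$ on $(-3\pi/4,0)$.

**Small nonzero $\omega$.** We have $T(\pi/4)=0$, and direct differentiation gives

$$\partial_\omega F_\omega(\pi/4)\big|_{\omega=0}=\frac{\pi/4-1}{\sqrt2}<0 .$$

Hence $H_\omega(\pi/4)=F_\omega(\pi/4)$ has the sign of $-\omega$ when $|\omega|$ is small. On $J=[-3\pi/4+\delta,\,5\pi/4-\delta]$, the function $F_\omega$ then has a unique zero $\varphi_\omega$, and it is positive to the left of this zero and negative to the right. The zero is near $\pi/4$, and $\varphi_\omega-\pi/4$ has the sign of $-\omega$.

Split $J$ into two closed arcs by deleting $(\pi/4,\pi/4+\delta)$ if $\omega>0$, or $(\pi/4-\delta,\pi/4)$ if $\omega<0$. Call the left arc $J_+$ and the right arc $J_-$. Then $\varphi_\omega$ is interior to $J_+$ for $\omega>0$ and to $J_-$ for $\omega<0$.

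For small $|\omega|$, we have $H_\omega'<0$ in a fixed neighborhood of $0$ and $H_\omega'>0$ in a fixed neighborhood of $\pi/4$. Also $H_\omega(\omega)=0$. Together with the signs above and continuity, this shows that $H_\omega$ points strictly inward at all four endpoints, and that

$$-H_\omega(\varphi)\sin(\varphi-\omega)\ge c\,b^2\quad\text{on }J_+. \tag{10}$$

Here and below $\omega$ is fixed, constants may depend on $\delta$ and $\omega$, and $k\to\infty$.

**Before $t_1$.** The terms $\lambda rT/k$ in (9) have total absolute value $O(1/k)$. After subtracting their running sum, the angle follows

$$\tilde\varphi^+=\tilde\varphi+\frac\lambda k\big(F_\omega(\tilde\varphi)+o(1)\big).$$

The step sizes $\lambda/k$ are $O(1/k)$, and they sum to $(1+o(1))\Lambda/k+o(1)$. If $\Lambda\le a_1k$ with $a_1$ small, the angle moves by at most $\delta/2$. On $J$, outside any fixed neighborhood of $\varphi_\omega$, the drift points toward $\varphi_\omega$ and is bounded away from zero. So if $\Lambda\ge a_2k$ with $a_2$ large, every start in $J$ ends in a prescribed neighborhood of $\varphi_\omega$. We choose this neighborhood with closure interior to its arc.

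**After $t_1$.** Until $S_t$ exceeds $\sqrt k$, the angle moves by $O(k^{-1/2})$. Afterwards $|r_t-1|=O(1/k)$, so the bracket in (9) equals $H_\omega(\varphi)+O(1/k)$. Both $J_+$ and $J_-$ are then invariant.

On $J_+$ we have

$$\langle G,u^\perp\rangle=-\frac{H_\omega(\varphi)}k+O\Big(\frac ak+\frac b{k^2}\Big),\qquad\langle u^\perp,u-v\rangle=\sin(\varphi-\omega).$$

By (10), Lemma A.2 applies with $\mu=c/k$ and $\nu=C/k$. This gives success after enlarging $a_2$.

A run captured by $J_-$ has its angle within $o(1)$ of $J_-$ at all times with $S_t\ge1/4$, since $\lambda_t\le C\eta_t$ at those times. Its distance to $v$ is then at least $\sin(\pi/4-\omega_0)-o(1)\ge1/2$. At earlier times $r_t\le1/2$. So the run fails.

Finally, the points at distance at least $\delta$ inside either arc have probability at least $(\pi-4\delta)/(2\pi)\ge1/2-\delta$, and $J$ has probability at least $1-\delta$. This proves all three claims. ∎
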